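# How many gradient steps do random features need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Mücke showed that random feature estimators attain the minimax rate $n^{-r/(2r+b)}$ after $T=n^{1/(2r+b)}$ steps of gradient descent, or after $\sqrt T$ accelerated steps. We determine how far this count can be reduced. We allow arbitrary step sizes and momentum, designed with full knowledge of the kernel and the data distribution. We also allow the best of $2^B$ schedules to be selected after seeing the data. For $0<b<1$, the worst-case number of iterations is, up to constants,

$$\max\Big\{\sqrt T\,\big(\log n+\sqrt B\big)^{-\frac1{2b}},\ T^{\frac b{1+2b}}\Big\}.$$

A fixed schedule can therefore beat the Heavy-Ball count by the factor $(\log n)^{1/(2b)}$ and by no more. A search over $n^{O(\log n)}$ schedules gains only a further constant. The obstruction is the sampling fluctuation of the empirical eigenvalues.

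## 1 Introduction

Kernel methods are expensive on large data sets, and two remedies are commonly combined. Random feature approximation replaces the kernel by an average of $M$ terms, and a gradient method replaces matrix inversion. With $n$ samples, $k$ iterations then cost $O(knM)$ operations. The factor $M$ has been studied closely (Rahimi and Recht, 2007; Rudi and Rosasco, 2017; Defilippis et al., 2024; Wang, 2026). This paper concerns the factor $k$.

Nguyen and Mücke (2025, 2026) analyze random features with general spectral filters. Under a source condition with exponent $r$ and a capacity condition with exponent $b$, they obtain the minimax error $T^{-r}$, where

$$T:=n^{\frac1{2r+b}}.$$

Gradient descent uses $O(T)$ iterations. Heavy-Ball with the iteration-dependent parameters studied by Pagliana and Rosasco (2019) uses $O(\sqrt T)$.

Classical lower bounds do not decide whether $\sqrt T$ is necessary. For deterministic quadratic problems, schedules that do not know the eigenvalues have the optimal exponent $T^{1/2}$, whereas conjugate gradients need $T^{b/(1+2b)}$ steps (Nemirovskiy and Polyak, 1984; Velikanov and Yarotsky, 2024). A schedule that knows the eigenvalues exactly also achieves the smaller count. In learning, the population spectrum may be known and schedules are routinely tuned, but the iteration runs on a random empirical operator.

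The closest lower bounds concern polynomials that are small on prescribed intervals. Musco et al. (2018) construct tiny intervals, with condition number $\kappa$, that force degree $\Omega(\kappa^{1/5})$, and they suggest that the exponent should be about $1/2$. Kelner et al. (2022) treat a fixed number of eigenvalue bands up to logarithms. In our problem the polynomial need only be small at random points, and it may be selected after seeing them.

**Contribution.** We find the optimal iteration count, up to constants, for every amount of tuning. The upper bound holds under the assumptions and feature counts of Nguyen and Mücke, and uses plain gradient descent. The lower bound holds on a single real-valued, noise-free problem that the method knows completely. For fixed schedules we also prove it for a Sobolev kernel that does not depend on $n$.

**Table 1.** Iterations needed for error $O(T^{-r})$.

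| Reference | Setting | Iterations | Type |
|---|---|---|---|
| Nguyen and Mücke (2025) | Random features, gradient descent | $T$ | upper bound |
| Nguyen and Mücke (2025) | Random features, Heavy-Ball | $\sqrt T$ | upper bound |
| Velikanov and Yarotsky (2024) | No sampling, conjugate gradients | $T^{b/(1+2b)}$ | tight |
| This work | Random features, best fixed schedule | $\sqrt T(\log n)^{-1/(2b)}$ | tight |
| This work | Random features, best of $2^B$ schedules | formula (3.1) | tight |

Section 2 describes the setting, and Section 3 states the main results. Section 4 treats the Sobolev kernel. All proofs are in the appendix.

**Notation.** We write $a\lesssim a'$ if $a\le Ca'$ with $C$ independent of $n,M,B$, and $a\simeq a'$ if both directions hold. Lebesgue measure is $|\cdot|$. Eigenvalues are listed in decreasing order, with multiplicity.

## 2 Setup

We use the framework of Nguyen and Mücke (2025), with features bounded by one. The data $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is a separable Hilbert space. The regression function is $g_\rho$, and errors are measured in $L^2=L^2(\rho_X;\mathcal Y)$.

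### 2.1 Random features and kernel-induced operators

For independent copies $\omega_1,\dots,\omega_M$ of a random parameter $\omega$, independent of the data, let

$$K_M(x,x')=\frac1M\sum_{l=1}^M\sum_{i=1}^p\varphi^{(i)}(x,\omega_l)\otimes\varphi^{(i)}(x',\omega_l),\qquad K_\infty=\mathbb EK_M.$$

The corresponding integral operators on $L^2$ are $\mathcal L_M$ and $\mathcal L_\infty$. Let $\mathcal H_M$ be the reproducing kernel Hilbert space of $K_M$. Write $\mathcal S_M$ for its inclusion into $L^2$, and $\widehat{\mathcal S}_M$ for evaluation at the sample, so that $\widehat{\mathcal S}_M^*\mathbf y=\frac1n\sum_iK_M(\cdot,x_i)y_i$. Put

$$\Sigma_M=\mathcal S_M^*\mathcal S_M,\qquad\widehat\Sigma_M=\widehat{\mathcal S}_M^*\widehat{\mathcal S}_M.$$

We denote the eigenvalues of $\mathcal L_\infty$ by $\mu_j$ and those of $\widehat\Sigma_M$ by $\hat\mu_j$.

### 2.2 Schedules and tuning

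Consider any iteration of the form

$$f_0=0,\qquad f_{i+1}=f_i-\sum_{l\le i}\alpha_{il}\big(\widehat\Sigma_Mf_l-\widehat{\mathcal S}_M^*\mathbf y\big).$$

After $k$ steps its output is

$$f_P=q(\widehat\Sigma_M)\widehat{\mathcal S}_M^*\mathbf y,\qquad P(t)=1-tq(t),$$

where the residual polynomial $P$ has degree at most $k$ and $P(0)=1$. We call any such $P$ a *schedule*. Gradient descent with step sizes $1/z_1,\dots,1/z_k$ has $P(t)=\prod_i(1-t/z_i)$.

**Definition 2.1.** A *$(k,B)$-method* consists of a list of at most $2^B$ schedules of degree at most $k$ and a rule that selects one of them. The list is fixed before the features and data are drawn, but it may depend on $n$, $M$, $\rho$ and the feature law. The rule may use the features and data arbitrarily. For $B=\infty$, any schedule of degree at most $k$ may be selected.

**Example 1 (Fixed parameters).** Gradient descent, Heavy-Ball, Nesterov's method and their averaged versions have $B=0$ whenever their parameters are prescribed.

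**Example 2 (Grid search).** Tuning the stopping time and $d$ hyperparameters over grids of size polynomial in $n$ gives $B=O((d+1)\log n)$.

**Example 3 (Krylov methods).** Exact line search and conjugate gradients have $B=\infty$.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Data distribution).** Almost surely, $\int\|y\|^l\rho(dy|x)\le\frac12\,l!\,Z^{l-2}Q^2$ for all integers $l\ge2$.

**Assumption 3.2 (Kernel).** Almost surely, $\sum_{i=1}^p\|\varphi^{(i)}(x,\omega)\|^2\le1$.

**Assumption 3.3 (Source condition).** For some $r>0$, we have $g_\rho=\mathcal L_\infty^rh$ with $\|h\|_{L^2}\le R$.

**Assumption 3.4 (Effective dimension).** For all $t>0$, we have $\mathcal N(t):=\sum_j\mu_j/(\mu_j+t)\le c_bt^{-b}$, where $b\in(0,1]$ and $2r+b>1$.

Set $\gamma=b/(1+2b)$ and

$$k^*(n,B):=\sqrt T\,\min\{\log n+\sqrt B,\ T^\gamma\}^{-\frac1{2b}}=\max\Big\{\frac{\sqrt T}{(\log n+\sqrt B)^{1/(2b)}},\ T^\gamma\Big\}.\tag{3.1}$$

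The feature requirement of Nguyen and Mücke reads

$$M\ge\tilde C\log n\cdot\begin{cases}T,&r<\frac12,\\ T^{1+b(2r-1)},&\frac12\le r\le1,\\ T^{2r},&r>1.\end{cases}\tag{3.2}$$

**Theorem 3.5 (Upper bound).** Suppose Assumptions 3.1–3.4 hold, and let $\delta\in(0,1)$. There are constants $C,\tilde C,\bar C,n_0$ with the following property. For $n\ge n_0$, $M$ as in (3.2) and $B\in[0,\infty]$, some $(k,B)$-method with $k\le Ck^*(n,B)$ satisfies

$$\|f_P-g_\rho\|_{L^2}\le\bar C\,n^{-\frac r{2r+b}}$$

with probability at least $1-\delta$. All its schedules are gradient descent with positive step sizes. The constants depend only on $\delta$, $p$, $\|\mathcal L_\infty\|$ and the parameters in the assumptions.

**Theorem 3.6 (Lower bound).** Let $b\in(0,1)$ and $r>0$ with $2r+b>1$. Fix $A,\bar C,Q,Z,R>0$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $T\le M\le n^A$ and $B\in[0,\infty]$.

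There is a real-valued, noise-free model satisfying Assumptions 3.1–3.4, with $p=1$, $c_b=2$ and $\|\mathcal L_\infty\|=1/16$, on which every $(k,B)$-method with $k\le ck^*(n,B)$ has

$$\|f_P-g_\rho\|_{L^2}>\bar C\,n^{-\frac r{2r+b}}$$

with probability at least $1-\delta$.

**Corollary 3.7.** Let $0<b<1$, let $M\le n^A$ satisfy (3.2), and let $B=O(\log^2n)$. The worst-case number of iterations needed for the minimax rate is of order

$$n^{\frac1{2(2r+b)}}(\log n)^{-\frac1{2b}}.$$

The form of (3.1) has a simple explanation. Removing the $m$ largest eigenvalues leaves a spectrum in $[0,O(m^{-1/b})]$, which can be handled in $O(\sqrt T\,m^{-1/(2b)})$ steps. To remove them, each must be known to about $m$ bits. The population spectrum supplies about $\log n$ bits of each, and tuning supplies $B$ bits in total. Hence $m\simeq\log n+\sqrt B$. Theorem 3.6 shows that no other use of this information does better.

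**Discussion.**

- Saving a factor $n^\varepsilon$ over Heavy-Ball requires $B\gtrsim n^{4b\varepsilon}$. Matching the conjugate gradient count $k\simeq T^\gamma$ requires $B\gtrsim k^2$, that is, about $k$ bits per step.
- The exponent $\gamma$ at $B=\infty$ is the known one from deterministic optimization. The new statements are the sharp count at $B=0$ and its dependence on $B$.
- The hard model depends on $n,M,B$ but not on the method. By conditioning, the lower bound also covers randomly generated lists.
- For $B=0$, the hard kernel can be given rank $O(n^\varepsilon)$ for any fixed $\varepsilon>0$. Conjugate gradients terminate on it within that many steps.

## 4 Application to a Sobolev Kernel

For fixed schedules, the obstruction also occurs for a standard kernel. Let $\rho_X$ be uniform on $[0,1]$, and put $e_j(x)=\sqrt2\cos(\pi jx)$. Let $\mu_j=c_0j^{-1/b}$, normalized so that $\sum_j\mu_j=1/4$. Draw the frequency $j$ with probability $4\mu_j$, draw $\xi$ independently and uniformly from $[0,1]$, and set

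$$\varphi(x,(j,\xi))=\sqrt\xi\,\cos(\pi jx).$$

Then $K_\infty=\sum_j\mu_je_j\otimes e_j$ is the cosine-series Sobolev kernel of order $1/(2b)$.

**Theorem 4.1.** Let $b\in(0,1)$, $r>0$, $2r+b>1$ and $T\le M\le n$. Suppose that, for each noise-free target $g_\rho=R\mu_j^re_j$, a fixed schedule $P$ has error at most $\bar CT^{-r}$ with probability at least $1/2$. Then, for large $n$,

$$\deg P\gtrsim\sqrt T\,(\log n)^{-\frac1{2b}}.$$

Under (3.2), Theorem 3.5 attains this order with one schedule for all these targets. That schedule is computed from the $O(\log n)$ largest $\mu_j$.

## 5 Conclusion

Unless the schedule extracts much more than $\log^2n$ bits from the sample, the accelerated iteration count for random features can be improved by exactly the factor $(\log n)^{1/(2b)}$. Formula (3.1) describes the whole passage from fixed filters to conjugate gradients.

We count full gradient steps in exact arithmetic and do not charge for selecting the schedule. This strengthens the lower bound, but it means that the upper bound for large $B$ is not a running-time guarantee. Preconditioned and stochastic methods lie outside Definition 2.1. The lower bound at $b=1$ is not covered.

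## References

- O. Axelsson and G. Lindskog (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48.
- L. Defilippis, B. Loureiro and T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- T. Driscoll, K.-C. Toh and L. N. Trefethen (1998). From potential theory to matrix iterations in six steps. *SIAM Review* 40.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan (2022). Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.
- C. Musco, C. Musco and A. Sidford (2018). Stability of the Lanczos method for matrix function approximation. arXiv:1708.07788.
- A. Nemirovskiy and B. Polyak (1984). Iterative methods for solving linear ill-posed problems under precise information, I and II. *Engineering Cybernetics* 22.
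- M. Nguyen and N. Mücke (2025). Random feature approximation for general spectral methods. arXiv:2506.16283.
- M. Nguyen and N. Mücke (2026). Random features for operator-valued kernels: Bridging kernel methods and neural operators. arXiv:2603.00971.
- N. Pagliana and L. Rosasco (2019). Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- A. Rudi and L. Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*.
- W. Rudin (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10.
- B. Simon and T. Wolff (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
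- M. Velikanov and D. Yarotsky (2024). Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992.
- C. Wang (2026). On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333.

## A Appendix

Appendix I proves the theorems. Appendix II proves the two polynomial inequalities on which they rest, and Appendix III collects the probabilistic tools. Throughout, $n$ is sufficiently large.

### A.1 Appendix I

#### The upper bound

We start from the risk estimates of Nguyen and Mücke (2025), applied to iterated Tikhonov regularization. They are the first two propositions of their Appendix I, with $s=0$ and $s=\frac12$, together with the covariance comparison in their Appendix II.

**Proposition A.1 (Nguyen and Mücke).** Let $\nu=\lceil r\rceil+1$ and

$$r_\lambda(t)=\Big(\frac\lambda{t+\lambda}\Big)^\nu,\qquad\phi_\lambda(t)=\frac{1-r_\lambda(t)}t,\qquad f^*=\mathcal S_M^*\phi_\lambda(\mathcal L_M)g_\rho.$$

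Write $\|f\|_\lambda=\|(\Sigma_M+\lambda)^{1/2}f\|_{\mathcal H_M}$. Suppose Assumptions 3.1–3.4 and (3.2) hold, and let $\lambda=C_\delta/T$, with suitable constants $C_\delta,\tilde C$. With probability at least $1-\delta/2$,

$$\|f^*-g_\rho\|_{L^2}+\|\phi_\lambda(\widehat\Sigma_M)\widehat{\mathcal S}_M^*(\mathbf y-\widehat{\mathcal S}_Mf^*)\|_\lambda+\|r_\lambda(\widehat\Sigma_M)f^*\|_\lambda\lesssim\lambda^r$$

and $\frac14(\Sigma_M+\lambda)\preceq\widehat\Sigma_M+\lambda\preceq4(\Sigma_M+\lambda)$.

The next construction follows the classical idea of combining a Chebyshev-type polynomial with roots at the outlying eigenvalues (Axelsson and Lindskog, 1986). Repeating the roots makes it tolerant to errors in their positions, as with the repeated small steps of Kelner et al. (2022).

**Proposition A.2.** Let $0<\lambda\le\tau$, $\ell>0$ and $h=\lceil\sqrt{\tau/\lambda}\rceil$. Suppose $z_1,\dots,z_J\ge\tau/2$ satisfy

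$$J\le h,\qquad\sum_iu_i\le\frac\ell4,\qquad\text{where }u_i:=\log\frac{16z_i}\tau.$$

There is a schedule $P$ with positive roots and degree at most $6\nu h$ such that

$$|P(t)|\le\min\{1,(\lambda/t)^\nu\},\qquad|q(t)|\le\frac{C_\nu}{t+\lambda}\tag{A.1}$$

whenever $t\in[0,\tau]$ or $|1-t/z_i|\le e^{-\ell}$ for some $i$.

**Proof of Theorem 3.5.** Work on the event of Proposition A.1. Suppose that $P$, possibly data-dependent, satisfies (A.1) on the spectrum of $\widehat\Sigma_M$. There we have $|q|\le C_\nu\phi_\lambda$ and $|P|\le2^\nu r_\lambda$. Moreover,

$$f_P-f^*=q(\widehat\Sigma_M)\widehat{\mathcal S}_M^*(\mathbf y-\widehat{\mathcal S}_Mf^*)-P(\widehat\Sigma_M)f^*.$$

The norm $\|\cdot\|_\lambda$ dominates the $L^2$ norm. It is within a factor two of $\|(\widehat\Sigma_M+\lambda)^{1/2}\cdot\|$, in which pointwise bounds on filters apply directly. Hence $\|f_P-g_\rho\|_{L^2}\lesssim\lambda^r$. It remains to find a list containing such a $P$.

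Let $m=\min\{\log n+\sqrt B,T^\gamma\}$ and $\tau=\Lambda m^{-1/b}$, where $\Lambda\ge C_\delta$ is a large constant. Since $m\le T^\gamma$, we have $m\le\sqrt{\tau/\lambda}\le h\lesssim k^*(n,B)$. We also work on the event of Proposition A.4. Since $\log(16v)\le6\log(1+v)$ for $v\ge\frac12$, that proposition gives

$$\sum_{\mu_j\ge\tau/2}\log\frac{16\mu_j}\tau+\sum_{\hat\mu_j\ge\tau/2}\log\frac{16\hat\mu_j}\tau\le C\Lambda^{-b}m,\tag{A.2}$$

with $C$ independent of $\Lambda$. Each summand exceeds one, so (A.2) also bounds the number of terms.

*Case $\sqrt B\le\log n$.* Take as $z_i$ the $\mu_i\ge\tau/2$, and let $\ell=\frac14\log T$. As $m\le2\log n$, Proposition A.2 applies for large $\Lambda$. Proposition A.4 gives $|\hat\mu_j-\mu_j|\lesssim T^{-1/2}$, which is eventually below $\tau e^{-\ell}/2$. Thus $\hat\mu_j>\tau$ implies $\mu_j\ge\tau/2$ and $|1-\hat\mu_j/\mu_j|\le e^{-\ell}$. This single schedule suffices.

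*Case $\sqrt B>\log n$.* Let $\ell=m$. Obtain the $z_i$ by rounding each $\hat\mu_i>\tau$ down to a multiple of $\tau e^{-m}/2$. Then $z_i\ge\tau/2$ and $|1-\hat\mu_i/z_i|\le e^{-\ell}$. By (A.2), $J\le\sum_iu_i\le m/20$ for large $\Lambda$.

The grid has at most $e^{2m}$ points in $[0,1]$. Since $m\le2\sqrt B$, at most $e^{m^2/10}\le2^B$ tuples of grid points satisfy these constraints. List their schedules and select the one for the observed tuple. ∎

#### The lower bound

We first state a deterministic degree bound. Fix $\eta\in(0,\frac1{16}]$, $\epsilon\in(0,\frac1{64}]$ and $X\ge1$. On $[0,X]$ put

$$\beta(x)=e^{-\eta x}+e^{-\eta(X-x)},\qquad\Delta(x)=\epsilon\beta(x)^2.$$

Partition $[0,X]$ into intervals $I$, called *cells*, with $1\le\int_Idx/\Delta(x)\le2$. Since $\Delta\le4\epsilon$ and $|(\log\Delta)'|\le\frac18$, every $x\in I$ satisfies

$$\frac{\Delta(x)}2\le|I|\le\min\Big\{3\Delta(x),\frac18\Big\},\qquad\Delta(x)\ge\epsilon\max\{e^{-2\eta x},e^{-2\eta(X-x)},e^{-\eta X}\}.\tag{A.3}$$

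Given integers $m_I\ge1$, cut each cell into $4m_I$ pieces of length $s_I=|I|/(4m_I)$. The middle half of a piece is a *window*. For a schedule $P$ and $t_0>0$, let

$$E=\{x:|P(t_0e^x)|\le\tfrac12\}.$$

A window $V\subset I$ is *thick* if $|E\cap V|\ge e^{-m_I}s_I$, and *thin* otherwise.

**Proposition A.3.** There are $\epsilon,c_1>0$, depending only on $\eta$, such that each of the following conditions implies $\deg P\ge c_1e^{X/2}$.

- (a) Every cell $I$ has at least $m_I$ thick windows.
- (b) In every cell $I$, the set $E$ meets at least $2m_I$ windows, and $\deg P\le m_I$.

**Proof of Theorem 3.6.**

*Step 1: The model.* Since $b<1$, we have $\gamma<\frac13$. Fix $0<\eta\le\min\{\frac1{16},\frac r2,\frac b2\}$ with $\gamma+\eta<\frac13$, and take $\epsilon$ from Proposition A.3. For a large constant $\Lambda$, set

$$m=\min\big\{\lceil2\log(8M)+\sqrt B\rceil,\lceil T^\gamma\rceil\big\},\qquad t_0=\frac\Lambda T,\qquad\tau=(\Lambda m)^{-1/b},\qquad X=\log\frac\tau{t_0}.$$

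Then $1\le X\le\log T\le m$ and $e^{X/2}\simeq k^*(n,B)$.

Use $m_I=m$ in every cell. Let $w_2>\dots>w_J$ be the midpoints of the windows $V_2,\dots,V_J$. Put $\mu_1=\frac1{16}$ and $\mu_j=t_0e^{w_j}$ for $j\ge2$. The numbers $\log\mu_j$ are separated by at least $s:=\min_Is_I$. By (A.3),

$$s\gtrsim T^{-\eta}/m,\qquad J\le1+X/s\lesssim mT^\eta\log T,\qquad s^2J\le1.\tag{A.4}$$

For $v\ge0$, (A.3) shows that at most $Ce^{2\eta v}$ cells meet $[X-v,X]$. Hence, for every $t>0$,

$$\#\{j\ge2:\mu_j\ge t\}\le Cm(\tau/t)^b=C\Lambda^{-1}t^{-b},$$

with $C$ independent of $\Lambda$. Integrating this bound and using $b<1$ gives $\sum_j\mu_j\le\frac18$ and $\mathcal N(t)\le2t^{-b}$ for large $\Lambda$.

Let $\rho_X$ be uniform on $[0,1]$, with $e_j$ as in Section 4. Draw the frequency $j\le J$ with probability

$$a_j=4\mu_j+\frac{1-4\sum_i\mu_i}J\ge\frac1{2J}.$$

For an independent uniform $\xi\in[0,1]$, define

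$$\varphi(x,(j,\xi))=\sqrt{4\mu_j\xi/a_j}\,\cos(\pi jx).$$

Then $|\varphi|\le1$ and $\mathcal L_\infty=\sum_j\mu_je_j\otimes e_j$.

There are signs $\varepsilon_j\in\{\pm1\}$ with $\|\sum_{j\le J}\varepsilon_je_j\|_\infty\le5\sqrt{2J}$ (Rudin, 1959). Let $y=g_\rho(x)$, where

$$g_\rho=\alpha\sum_j\varepsilon_je_j,\qquad\alpha^2=\frac{32\bar C^2T^{-2r}}m.$$

By (A.4), $\|g_\rho\|_\infty^2\lesssim T^{\eta-2r}\log T\to0$, so Assumption 3.1 holds. By (A.3),

$$\|\mathcal L_\infty^{-r}g_\rho\|_{L^2}^2\le CT^{-2r}+C\Lambda^{-2r}\int_0^X\frac{e^{-2rx}}{\Delta(x)}\,dx\le C'(T^{-2r}+\Lambda^{-2r}),$$

with $C'$ independent of $\Lambda$. Thus Assumption 3.3 holds for large $\Lambda$.

*Step 2: The empirical spectrum.* We have $K_M=\sum_jd_je_j\otimes e_j$, where

$$\frac{d_j}{\mu_j}=\frac1M\sum_{l=1}^M\frac{2\xi_l}{a_j}\mathbf 1\{j_l=j\}.$$

Let $D=\operatorname{diag}(d_j)$ and $G_{ij}=\frac1n\sum_le_i(x_l)e_j(x_l)$. Put $\zeta=s/100$ and

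$$\Omega=\{\|G-\mathrm{Id}\|\le\zeta,\ \ |\log(d_j/\mu_j)|\le\zeta\text{ for all }j\}.$$

The summands defining $d_j/\mu_j$ and $G$ are bounded by $4J$ and $2J$. As $M,n\ge T$, Proposition A.5 gives

$$\mathbb P(\Omega^c)\le4J\exp\big(-T\zeta^2/(48J)\big).$$

This tends to zero, because $T\zeta^2/J\gtrsim T^{1-3(\gamma+\eta)}/\log T$.

On $\Omega$, the operator $\widehat\Sigma_M$ acts on coefficient vectors as $DG$, which is similar to $H=D^{1/2}GD^{1/2}$. From $(1-\zeta)D\preceq H\preceq(1+\zeta)D$ we get $|\log(\hat\mu_j/d_j)|\le2\zeta$. Hence the eigenvalues are simple, and $\hat w_j:=\log(\hat\mu_j/t_0)$ lies in $V_j$ for $j\ge2$.

Let $u_i=(u_{ij})_j$ be orthonormal eigenvectors of $H$, and put $v_i=D^{1/2}u_i/\sqrt{\hat\mu_i}$. The $v_i$ are eigenvectors of $DG$ and are orthonormal for the inner product defined by $G$. They satisfy $Gv_i=\sqrt{\hat\mu_i}\,D^{-1/2}u_i$. Therefore

$$((G-\mathrm{Id})v_i)_j=\chi_{ij}u_{ij},\qquad\chi_{ij}:=\sqrt{\hat\mu_i/d_j}-\sqrt{d_j/\hat\mu_i}.$$

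Since $\|v_i\|^2\le2$ and $|\chi_{ij}|\ge|\log(\hat\mu_i/d_j)|$, we obtain

$$\sum_j\chi_{ij}^2u_{ij}^2\le2\zeta^2,\qquad|\chi_{ij}|\ge\frac{|i-j|\,s}2,\qquad\sum_{j\ne i}u_{ij}^2\le10^{-3}.\tag{A.5}$$

*Step 3: An accurate schedule is small at most eigenvalues.* On $\Omega$ we have $\langle Gv_i,\varepsilon\rangle=\sum_j\varepsilon_j\sqrt{\hat\mu_i/d_j}\,u_{ij}$. The term $j=i$ has modulus at least $0.9$. Using $\sqrt{\hat\mu_i/d_j}\le1+|\chi_{ij}|$, Cauchy–Schwarz, (A.4) and (A.5), the other terms total at most

$$\sqrt2\,\zeta\Big(\Big(\sum_{j\ne i}\chi_{ij}^{-2}\Big)^{1/2}+\sqrt J\Big)\le\sqrt2\,\zeta\Big(\frac4s+\frac1s\Big)<0.1.$$

So $|\langle Gv_i,\varepsilon\rangle|\ge\frac12$. The labels are noise-free, so $g_\rho-f_P=P(\widehat\Sigma_M)g_\rho$. Since $G\preceq2\,\mathrm{Id}$,

$$\|f_P-g_\rho\|_{L^2}^2=\alpha^2\|P(DG)\varepsilon\|^2\ge\frac{\alpha^2}2\sum_iP(\hat\mu_i)^2\langle Gv_i,\varepsilon\rangle^2\ge\frac{\alpha^2}8\sum_iP(\hat\mu_i)^2.$$

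Call $P$ *accurate* if its error is at most $\bar CT^{-r}$. On $\Omega$, an accurate $P$ has $\sum_iP(\hat\mu_i)^2\le m/4$. Consequently,

$$\text{in every cell, at least }3m\text{ of the }4m\text{ points }\hat w_j\text{ lie in }E.\tag{A.6}$$

*Step 4: Joint anti-concentration.* We claim that for any $S\subset\{2,\dots,J\}$ and Borel sets $F_j$,

$$\mathbb P\big(\Omega\text{ and }\hat w_j\in F_j\text{ for all }j\in S\big)\le\prod_{j\in S}2M|F_j|.\tag{A.7}$$

Condition on the inputs, on the sampled frequencies and on $(d_j)_{j\notin S}$, with values compatible with $\Omega$. The remaining $d_j$ are independent. Each is a constant multiple of a sum of between $1$ and $M$ uniform variables. Such a sum is at most $M$ and has density at most one, so $\log d_j$ has density at most $M$.

Consider the map $\Psi:(\log d_j)_{j\in S}\mapsto(\log\hat\mu_j)_{j\in S}$ on the box prescribed by $\Omega$. If $\Pi_j$ is the $j$-th coordinate projection, then $\partial H/\partial\log d_j=\frac12(\Pi_jH+H\Pi_j)$. First-order perturbation theory gives

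$$\frac{\partial\log\hat\mu_i}{\partial\log d_j}=u_{ij}^2.$$

By (A.5), the Jacobian of $\Psi$ is within $\frac12$ of the identity in the $\ell^\infty$ operator norm. The box is convex, so $\Psi$ is injective, and its Jacobian determinant has modulus at least $2^{-|S|}$. A change of variables proves (A.7).

*Step 5: Conclusion.* Suppose first that $m\ge2\log(8M)+\sqrt B$. Fix a listed schedule with $\deg P<c_1e^{X/2}$. By Proposition A.3(a), some cell, determined by $P$ alone, has fewer than $m$ thick windows.

If $\Omega$ holds and $P$ is accurate, (A.6) yields $2m$ thin windows $V_j$ in that cell with $\hat w_j\in E\cap V_j$. There are at most $2^{4m}$ choices of these windows. By (A.7),

$$\mathbb P(\Omega\text{ and }P\text{ is accurate})\le2^{4m}(2Me^{-m})^{2m}=(8Me^{-m})^{2m}\le e^{-m^2}.$$

The probability that any listed schedule is accurate is therefore at most

$$\mathbb P(\Omega^c)+2^Be^{-m^2}\le\mathbb P(\Omega^c)+e^{-m^2/4}\longrightarrow0.$$

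In the remaining case $m=\lceil T^\gamma\rceil$, which includes $B=\infty$. On $\Omega$, (A.6) and Proposition A.3(b) show that every accurate schedule has degree at least $\min\{m,c_1e^{X/2}\}\simeq k^*(n,B)$. ∎

**Proof of Theorem 4.1.** Let $\theta=(1-b)/5$ and $\eta=\min\{\frac1{16},\frac b2,\frac\theta2\}$. For a large constant $\Lambda$, set $t_0=\Lambda/T$, $\tau=(\Lambda\log M)^{-1/b}$ and $X=\log(\tau/t_0)$. Define $D$ and $G$ as above, restricted to the sampled frequencies.

The expected number of these frequencies is at most $\sum_j\min\{1,4M\mu_j\}\lesssim n^b$. By Markov's inequality, their number is at most $n^{(1+b)/2}$ with probability $1-o(1)$. Proposition A.5 then gives $\|G-\mathrm{Id}\|\le n^{-\theta}$ with probability $1-o(1)$.

Fix $j$ with $\mu_j\in[t_0,\tau]$. Let $\varsigma=(M\mu_j)^{-1/2}$, let $N_j$ count the draws of frequency $j$, and let $\mathbf e_j$ be the coordinate vector. We have $\operatorname{Var}N_j\le4M\mu_j$ and $\operatorname{Var}d_j\le\mu_j/M$. Chebyshev's inequality and the hypothesis show that, for large $\Lambda$, the following hold together with probability at least $0.4$:

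$$\|G-\mathrm{Id}\|\le n^{-\theta},\qquad N_j\ge M\mu_j,\qquad|d_j/\mu_j-1|\le10\varsigma,\qquad\|P(DG)\mathbf e_j\|\le\tfrac1{10}.$$

Let $\sigma$ be the spectral measure of $H'=G^{1/2}DG^{1/2}$ at $v=G^{1/2}\mathbf e_j$. On this event its mass is at least $0.9$, and

$$P(H')v=G^{1/2}P(DG)\mathbf e_j,\qquad(H'-d_j)v=H'(G^{1/2}-G^{-1/2})\mathbf e_j.$$

These identities imply

$$\int P^2\,d\sigma\le0.02,\qquad\int\Big(\frac{t-d_j}{t+d_j}\Big)^2d\sigma(t)\le2n^{-2\theta}.$$

By Markov's inequality, $\sigma(F)\ge0.8$ for the deterministic set

$$F=\{t>0:|P(t)|\le\tfrac12,\ |\log(t/\mu_j)|\le30(\varsigma+n^{-\theta})\}.$$

Now condition on everything except the amplitudes of frequency $j$. Then $H'$ is a fixed matrix plus $d_jvv^\top$. By Fourier inversion, a sum of $N\ge2$ uniform variables has density at most $C/\sqrt N$. So $d_j$ has density at most $C/(\mu_j\varsigma)$ when $N_j\ge M\mu_j$. Proposition A.6 yields $0.32\le C|F|/(\mu_j\varsigma)$. Thus $E$ has measure at least $c\varsigma$ within distance $30(\varsigma+n^{-\theta})$ of $\log(\mu_j/t_0)$, where $c$ is an absolute constant.

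For a cell $I$ with left endpoint $x$, put $L=Mt_0e^x\ge\Lambda e^x$ and $m_I=\lceil\log L\rceil\le2\log M$. In this cell $\varsigma\simeq L^{-1/2}$, and the gaps between the points $\log(\mu_j/t_0)$ are at most $Ce^{-b(X-x)}/(\Lambda\log M)$. By (A.3),

$$\frac{\text{gap}}{s_I}\le\frac C\Lambda,\qquad\frac\varsigma{s_I}\le CL^{-3/8}\log L,\qquad\frac{n^{-\theta}}{s_I}\le Cn^{\eta-\theta}\log n,$$

with $C$ independent of $\Lambda$. For large $\Lambda$ and $n$, every window therefore contains one of the neighborhoods above. Since $c\varsigma\ge1/L\ge e^{-m_I}$, every window is thick. Proposition A.3(a) gives $\deg P\ge c_1e^{X/2}\simeq\sqrt T(\log n)^{-1/(2b)}$. ∎

### A.2 Appendix II

**Proof of Proposition A.2.** Define the polynomial $P_0$ by

$$P_0(\tau\sin^2\vartheta)=\frac{\sin((2h+1)\vartheta)}{(2h+1)\sin\vartheta}.$$

It has degree $h$, all its roots lie in $(0,\tau)$, and its leading coefficient has modulus $(4/\tau)^h/(2h+1)$. Hence

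$$|P_0(t)|\le\min\{1,\sqrt{\lambda/t}\}\quad(0\le t\le\tau),\qquad|P_0(t)|\le\frac{(4t/\tau)^h}{2h+1}\quad(t>\tau).$$

Let $P_1(t)=\prod_i(1-t/z_i)^{k_i}$ with $k_i=\lceil4hu_i/\ell\rceil$. Its degree is at most $h+J\le2h$, and $|P_1|\le1$ on $[0,\tau]$.

Suppose $t>\tau$ and $|1-t/z_i|\le e^{-\ell}$. Then $4t/\tau\le e^{u_i}$, and every linear factor of $P_1$ has modulus at most $e^{u_i}$. So $\log|P_1(t)|\le2hu_i-k_i\ell\le-2hu_i$, and

$$|P_0(t)P_1(t)|\le\frac{(4t/\tau)^{-h}}{2h+1}\le\sqrt{\lambda/t}.$$

Thus $P=(P_0P_1)^{2\nu}$ satisfies the first bound in (A.1). For $t\ge\lambda$, the second follows from $|q(t)|\le2/t$.

The sum of the reciprocal roots of $P$ is

$$-P'(0)\le2\nu\Big(\frac{(2h+1)^2}{6\tau}+\frac{4h}\tau\Big)\le\frac{C\nu}\lambda.$$

So $|1-P(t)|\le e^{C\nu t/\lambda}-1$, which gives the second bound for $t\le\lambda$. ∎

**Proof of Proposition A.3.** We integrate $\log|P|$ against a suitable measure on $E$, as in the potential-theoretic approach to matrix iterations (Driscoll et al., 1998). Rescale so that $t_0=1$, and put

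$$\psi(u)=\log|1-e^u|,\qquad Y=\{\log|z|:P(z)=0\}\cup\{0,X\}.$$

*Step 1: Measures on the cells.* We construct probability measures $\sigma_I$ on $E\cap I$ such that

$$\int\log|x-y|\,d\sigma_I(x)\ge\log|I|-7\qquad(y\in Y).\tag{A.8}$$

Write $m=m_I$ and $s=s_I$. The measure $\sigma_I$ will be an average of $m$ probability measures in distinct windows.

Under (a), take the uniform distributions on $E\cap V$ for $m$ thick windows $V$. The mean of $\log|x-y|$ over a set of measure $a$ is at least $\log(a/2)-1$. Each component therefore contributes at least $\log(s/4)-m-1$.

Under (b), choose a point of $E$ in each of $2m$ windows. These points are $s/2$-separated and at distance at least $s/4$ from $0$ and $X$. For each root $z$, at most one of them is closer than $s/4$ to $\log|z|$. Discard those points and take point masses at $m$ of the others. Each contributes at least $\log(s/4)$.

In both cases, the $l$-th nearest chosen window is at distance at least $(l-1)s/4$ from $y$. Using this for $l\ge2$, together with $(m-1)!\ge(m/e^2)^m$, the left side of (A.8) is at least

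$$\log\frac s4+\frac{\log((m-1)!)-m-1}m\ge\log\frac{ms}4-4\ge\log|I|-7.$$

*Step 2: A continuous weight.* The expansion $\psi(u)=\max\{u,0\}-\sum_{l\ge1}e^{-l|u|}/l$ gives

$$\int_{\mathbb R}e^{-au}\psi(u)\,du=\frac1{a^2}-\sum_{l\ge1}\frac2{l^2-a^2}=\frac\pi a\cot(\pi a),\qquad0<a<1.$$

Define

$$W(x)=e^{-x/2}\big(1-\tfrac12e^{-\eta x}+e^{-\eta(X-x)}\big).$$

On $[0,X]$ we have $\frac12e^{-x/2}\le W(x)\le2e^{-x/2}$. For $y\in[0,X]$, the formula above yields

$$\int_{\mathbb R}W(x)\psi(x-y)\,dx=\pi\tan(\pi\eta)\,e^{-y/2}\Big(\frac{e^{-\eta y}}{1+2\eta}+\frac{2e^{-\eta(X-y)}}{1-2\eta}\Big)\ge\eta\,e^{-y/2}\beta(y).$$

The part of this integral over $x<0$ equals

$$-\sum_{l\ge1}\frac{e^{-ly}}l\Big(\frac1{l-\frac12}-\frac{1/2}{l-\frac12-\eta}+\frac{e^{-\eta X}}{l-\frac12+\eta}\Big)\le0.$$

For $x>X$ we have $0\le W(x)\le2e^{-X/2}e^{-(x-X)/4}$ and $\psi(x-y)\le x-y$. Therefore

$$\int_0^XW(x)\psi(x-y)\,dx\ge\eta\,e^{-y/2}\beta(y)-Ce^{-X/2}(1+X-y).\tag{A.9}$$

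*Step 3: Moving the weight onto $E$.* Put

$$\sigma=\sum_I\Big(\int_IW\Big)\sigma_I,\qquad U(y)=\int\psi(x-y)\,d\sigma(x).$$

Fix $y\in Y\cap[0,X]$. Call a cell *near* if $\operatorname{dist}(y,I)\le|I|$, and *far* otherwise. The constants $C$ in this step are absolute.

Near cells have length comparable to $\Delta(y)$ and total weight at most $Ce^{-y/2}\Delta(y)$. On them $|x-y|\le\frac14$, so $\log|x-y|-1\le\psi(x-y)\le0$. By (A.8), replacing $W\,dx$ by $\sigma$ on these cells lowers the integral by at most $Ce^{-y/2}\Delta(y)\log(1/\Delta(y))$.

Let $x$ lie in a far cell and write $u=x-y$. By (A.3) and $|(\log\Delta)'|\le\frac18$, we have $|u|\ge\Delta(y)/3$. Also

$$|\psi'(u)|\le(1+|u|^{-1})\min\{1,e^u\},\qquad W(x)\Delta(x)\le2e^{-y/2}\Delta(y)\,e^{-u/2+|u|/8}.$$

The distance to $y$ varies by at most a factor two on a far cell. The mean value theorem therefore bounds the total change on these cells by

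$$Ce^{-y/2}\Delta(y)\int_{|u|\ge\Delta(y)/3}e^{-3|u|/8}(1+|u|^{-1})\,du\le Ce^{-y/2}\Delta(y)\log\frac1{\Delta(y)}.$$

Since $\Delta\log(1/\Delta)\le\sqrt\Delta=\sqrt\epsilon\,\beta$, we can choose $\epsilon=\epsilon(\eta)$ so that both errors together are at most half the positive term in (A.9). Then

$$U(y)\ge e^{-X/2}\Big(\frac\eta2e^{(1/2-\eta)(X-y)}-C(1+X-y)\Big)\ge-C_\eta e^{-X/2}.$$

The function $\psi$ decreases on $(-\infty,0)$ and increases on $(0,\infty)$. Hence $U(y)\ge U(0)$ for $y<0$ and $U(y)\ge U(X)$ for $y>X$. The bound $U\ge-C_\eta e^{-X/2}$ thus holds on all of $Y$.

*Step 4: Summing over the roots.* For every complex root $z$, we have $\log|1-e^x/z|\ge\psi(x-\log|z|)$. The measure $\sigma$ is concentrated on $E$ and has mass at least $\frac13$. Counting roots with multiplicity,

$$-\frac{\log2}3\ge\int\log|P(e^x)|\,d\sigma(x)\ge\sum_zU(\log|z|)\ge-C_\eta e^{-X/2}\deg P.\qquad∎$$

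### A.3 Appendix III

**Proposition A.4.** Suppose Assumptions 3.2 and 3.4 hold, and let $\tau>0$. Then $\sum_j\log(1+\mu_j/\tau)\le c_b\tau^{-b}/b$. Moreover, with probability at least $1-\delta/2$,

$$\sum_j\log\Big(1+\frac{\hat\mu_j}\tau\Big)\le\frac{4c_b}{b\delta}\tau^{-b},\qquad\sup_j|\hat\mu_j-\mu_j|\le\frac4\delta\big(M^{-1/2}+n^{-1/2}\big).$$

*Proof.* The population sum equals $\int_\tau^\infty\mathcal N(t)\,dt/t$, which proves the first claim.

The operators $\mathcal L_M$ and $\Sigma_M$ have the same nonzero eigenvalues. Also $\mathbb E\mathcal L_M=\mathcal L_\infty$, and $\widehat\Sigma_M$ has conditional mean $\Sigma_M$ given the features. By concavity of $H\mapsto\operatorname{tr}\log(\mathrm{Id}+H/\tau)$, the expected empirical sum is at most the population sum.

Both $\mathcal L_M$ and, conditionally, $\widehat\Sigma_M$ are averages of independent positive operators of trace at most one. So $\mathbb E\|\mathcal L_M-\mathcal L_\infty\|_{HS}^2\le1/M$ and $\mathbb E\|\widehat\Sigma_M-\Sigma_M\|_{HS}^2\le1/n$. Weyl's and Markov's inequalities finish the proof. ∎

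**Proposition A.5 (Matrix Chernoff bound; Tropp, 2012).** Let $H_1,\dots,H_N$ be independent positive semidefinite $J\times J$ matrices with mean $\mathrm{Id}$ and norm at most $L$. For $\zeta\in(0,1)$,

$$\mathbb P\Big(\Big\|\frac1N\sum_iH_i-\mathrm{Id}\Big\|>\zeta\Big)\le2J\exp\Big(-\frac{N\zeta^2}{3L}\Big).$$

**Proposition A.6 (Spectral averaging; Simon and Wolff, 1986).** For a symmetric matrix $H$, a vector $v$ and a Borel set $F\subset\mathbb R$,

$$\int_{\mathbb R}\big\langle v,\mathbf 1_F(H+t\,vv^\top)\,v\big\rangle\,dt\le|F|.$$
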